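# Attaining the weighted Turán bounds exactly by parallel greedy algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Togasaki and Yamazaki showed that sequential greedy algorithms find independent sets of weight at least $\sum_v W(v)/(d(v)+1)$ and $\sum_v W(v)^2/W(N^+(v))$. We attain both bounds deterministically and with no loss in $O(\log^2\Delta+\log^*n)$ rounds of the LOCAL model, for arbitrary positive weights. For polynomially bounded integer weights, we attain them in $O(\log^3\Delta+\log^*n)$ rounds of the CONGEST model, and in $O(\log^2\Delta\log^2n)$ time on an EREW PRAM with linearly many processors.

## 1 Introduction

The Maximum Weighted Independent Set problem is hard even to approximate [13], so much work on it concerns independent sets whose weight is guaranteed by a formula. For unweighted graphs the classical formulas are Turán's bound and the Caro–Wei bound [20]. Sakai, Togasaki and Yamazaki [19] gave sequential greedy algorithms attaining two weighted versions,

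$$B_1(G)=\sum_{v}\frac{W(v)}{d(v)+1},\qquad B_W(G)=\sum_v\frac{W(v)^2}{W(N^+(v))}.$$

Each is also the expected weight found by a one-round randomized algorithm [3]. We ask how fast they can be attained deterministically in parallel.

Goldberg and Spencer [10] attained Turán's bound for unweighted graphs in polylogarithmic parallel time. Halldórsson and Radhakrishnan [11] parallelized the minimum degree greedy algorithm, and the algorithm *PWMIN* of [19] extends their method to $B_1$. It uses linearly many processors, but its running time contains the factor $(\Delta+1)!\,W_{max}$. In the LOCAL model, conditional expectations give both bounds in $\mathrm{poly}(\Delta)+O(\log^*n)$ rounds, or in $\mathrm{polylog}\,n$ rounds [8, 18].

The algorithms we know of that take $\mathrm{polylog}\,\Delta+O(\log^*n)$ rounds all lose a factor. In the CONGEST model, Faour, Ghaffari, Grunau, Kuhn and Rozhoň [6] obtain $(\frac12-\epsilon)B_W$ in $O(\epsilon^{-1}\log^2(\Delta/\epsilon)+\log^*n)$ rounds. Faour and Kuhn [7] obtain $(1-\epsilon)B_1$ in $O(\epsilon^{-1}\log(1/\epsilon)\log^3\Delta+\log^*n)$ rounds.

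In this paper we remove the loss. We consider the bound $B_x(G)=\sum_vW(v)x(v)/x(N^+(v))$ for any positive function $x$, which includes both bounds above. All our algorithms are deterministic.

- In the LOCAL model, $B_x$ is attained in $O(\log^2\Delta+\log^*n)$ rounds for all $W$ and $x$ (Theorem 5.3). This is the time that [6] needs for a constant fraction of $n/\Delta$.
- For polynomially bounded integer weights, $B_1$ and $B_W$ are attained in $O(\log^3\Delta+\log^*n)$ CONGEST rounds. They are also attained in $O(\log^2\Delta\log^2 n)$ time with $O(n+|E|)$ EREW processors (Theorem 6.4).

The term $\log^*n$ is necessary already on cycles [5]. We prove no lower bound in terms of $\Delta$, and our independent sets need not be maximal.

*PWMIN* selects vertices of nonnegative gain. The average gain is zero, so there may be few of them. We use the local ratio method and a different gain. Its average is proportional to the *slack*, the amount by which we are ahead of the bound. A constant-factor algorithm therefore suffices to double the slack, and loses nothing in doing so. The initial slack comes from induced paths on three vertices. Where these are rare, the graph is close to a union of cliques and can be treated directly.

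In section 2 we fix notation. In section 3 we describe the greedy framework and estimate the average gain. In section 4 we show how to double the slack, and we also remove a factor $\log n$ from a result of [7] on graphs of bounded arboricity. Sections 5 and 6 contain the exact algorithms.

## 2 Definitions

Let $G=(V,E,W)$ be a simple graph on $n$ vertices with nonnegative vertex weights $W$. We write $N(v)$ for the neighborhood of $v$, $N^+(v)=N(v)\cup\{v\}$ and $d(v)=|N(v)|$. The number $\Delta$, with $2\le\Delta\le n$, is an upper bound on the degrees. For functions $f,g$ on $V$, let $f(S)=\sum_{v\in S}f(v)$ and $\langle f,g\rangle=\sum_vf(v)g(v)$. Other operations on functions are pointwise, and $a_+=\max\{a,0\}$.

A *priority function* is a positive function $x$ on $V$. Given $x$, put

$$X(v)=x(N^+(v)),\qquad p(v)=\frac{x(v)}{X(v)},\qquad B_x(G)=\langle p,W\rangle .$$

When we take $x=W$, the weights are assumed positive. We say that $x$ has *ratio at most* $R$ if $x(u)\le Rx(v)$ for all adjacent $u,v$.

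In the LOCAL model the vertices have distinct $O(\log n)$-bit identifiers and exchange messages with their neighbors in synchronous rounds. They know $n$, $\Delta$ and any other parameter in the stated running time. The CONGEST model limits messages to $O(\log n)$ bits, and our PRAM has words of $O(\log n)$ bits. In these last two models, input weights and priorities are always integers bounded by $n^{O(1)}$.

## 3 Greedy reductions and extensions of Turán's theorem

### 3.1 Known results

**Theorem 3.1** *For every priority function $x$, the graph $G$ has an independent set of weight at least $B_x(G)$.*

Indeed, give each $v$ an independent exponential variable of rate $x(v)$, and select $v$ if its variable is the smallest in $N^+(v)$. This happens with probability $p(v)$. Greedy proofs for $x=1$ and $x=W$ are due to [19].

We use three coloring algorithms.

**Theorem 3.2** *The following can be computed deterministically with $O(\log n)$-bit messages.*

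*(a) [15] A proper $O(h^2)$-coloring of a graph of maximum degree at most $h$, in $O(\log^*n)$ rounds.*

*(b) [9] Given such a coloring, nonnegative edge weights and an integer $k\geq1$: an $O(k)$-coloring whose monochromatic edges carry at most a $1/k$ fraction of the weight, in $O(k+\log^*h)$ rounds.*

*(c) [4] Given at most one parent for each vertex: a 6-coloring in which every vertex differs from its parent, in $O(\log^*n)$ steps, each passing a color from parents to children.*

### 3.2 A weight-reducing version of *WMIN*

The framework *WMIN* of [19] deletes the neighbors of a selected vertex. We only reduce their weights. This is the local ratio method [1], used for distributed independent sets in [2, 14, 6, 7].

A *reduction* of a weight function $w$ is a function $t$ with $0\le t\le w$ whose support is independent. Its *value* is $t(V)$. The *residual weights* are $w'(u)=\big(w(u)-t(N^+(u))\big)_+$.

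```
Algorithm WRED
  INPUT  : A weighted graph G
  OUTPUT : An independent set in G.

    begin
        w := W;
        for i := 1 to k do
            Choose a reduction t_i of w;
            Replace w by the residual weights;
        od
        I := ∅;
        for i := k downto 1 do
            I := I ∪ { v : t_i(v) > 0 and N⁺(v) ∩ I = ∅ };
        od
        Output I;
    end.
```

**Lemma 3.3** *WRED outputs an independent set of weight at least $\sum_it_i(V)$.*

*Proof.* Consider one reduction $t$, from $w$ to $w'$. Let $I'$ be an independent set on which $w'$ is positive, and let $I$ be its extension in the second loop. Then $I$ is independent, $w$ is positive on $I$, and
$$w(I')=w'(I')+\sum_{u\in I'}t(N^+(u)).$$
Each $v$ with $t(v)>0$ either occurs in the last sum or is added to $I$, where it contributes $w(v)\ge t(v)$. So $w(I)\ge w'(I')+t(V)$, and the lemma follows by induction. □

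The second loop takes $O(k)$ rounds. From now on we only look for reductions of large total value.

For every $q\ge0$ and every reduction $t$, subadditivity of $\min\{w(u),\cdot\}$ gives

$$\langle q,w\rangle-\langle q,w'\rangle\le\sum_v\sum_{u\in N^+(v)}q(u)\min\{w(u),t(v)\}.\tag{1}$$

To *push* an independent set $S$ is to apply the reduction equal to $w$ on $S$ and zero elsewhere. Define the *gain* of $v$, for the current weights $w$, by

$$D_q(v)=w(v)-\sum_{u\in N^+(v)}q(u)\min\{w(u),w(v)\}.$$

By (1), pushing $S$ gives

$$w(S)+\langle q,w'\rangle\ge\langle q,w\rangle+D_q(S).\tag{2}$$

### 3.3 The average gain

For $u\in N^+(v)$ let $e(u,v)=x(u)x(v)w(v)/X(v)^2$. Then

$$\sum_{u\in N^+(v)}e(u,v)=p(v)w(v),\qquad p(u)p(v)\sqrt{w(u)w(v)}=\sqrt{e(u,v)e(v,u)}.$$

**Proposition 3.4** *If $0\le q\le p$, then $\langle p,D_q\rangle\ge\frac12\langle p-q,w\rangle$.*

*Proof.* Let $\theta=q/p\le1$. For $u\in N^+(v)$,
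$$p(v)q(u)\min\{w(u),w(v)\}\le\theta(u)\sqrt{e(u,v)e(v,u)}\le\tfrac12\big(e(u,v)+\theta(u)e(v,u)\big).$$
Over all such pairs the right side sums to $\frac12\langle p,w\rangle+\frac12\langle q,w\rangle$. □

For $q=p$ we need the exact value. Write $\sigma(w)=\langle p,D_p\rangle$.

**Proposition 3.5** *We have $\sigma(w)=\sum_{uv\in E}\sigma_{uv}$, where, for $w(u)\le w(v)$,*

$$\sigma_{uv}=e(u,v)+e(v,u)-2p(u)p(v)w(u)=x(u)x(v)\left[\frac{w(v)-w(u)}{X(v)^2}+w(u)\Big(\frac1{X(u)}-\frac1{X(v)}\Big)^2\right].\tag{3}$$

*Proof.* In $\langle p,D_p\rangle$, replace $p(v)w(v)$ by $\sum_ue(u,v)$. The terms with $u=v$ cancel. Group the others by edges. □

In particular $\sigma\ge0$. Hence every $y\ge0$ satisfies

$$\sum_{uv\in E}p(u)p(v)\min\{y(u),y(v)\}\le\tfrac12\langle p,y\rangle.\tag{4}$$

## 4 Parallel greedy steps

### 4.1 Rounding

A *choice problem* is given on a graph $H$ of maximum degree at most $h$, where $h\ge2$. Each node has at most $h$ *options*. An option $\ell$ has a real *utility* $a(\ell)$. Two options $\ell,\ell'$ of adjacent nodes have a *cost* $b(\ell,\ell')\ge0$. A *fractional choice* $\mu$ gives each node a probability distribution on its options. Put

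$$U(\mu)=\sum_\ell\mu(\ell)a(\ell),\qquad C(\mu)=\sum_{\{\ell,\ell'\}}\mu(\ell)\mu(\ell')b(\ell,\ell').$$

Round counts in this subsection assume that the coloring of Theorem 3.2(a) is given. The first lemma is the rounding method of [9, 6]. We include the proof because we need that no utility is lost.

**Lemma 4.1** *If all values of $\mu$ are multiples of $2^{-k}$, then an integral choice with $U-C\ge U(\mu)-3C(\mu)$ can be found in $O(k^2+k\log^*h)$ LOCAL rounds on $H$.*

*Proof.* For $j=k,\dots,1$ we pass from multiples of $2^{-j}$ to multiples of $2^{-j+1}$. At each node, an even number of options have a value that is an odd multiple of $2^{-j}$. Let $s$ be $2^{-j}$ on half of these options, $-2^{-j}$ on the other half, and zero elsewhere. Thus $|s|\le\mu$. Node $i$ will choose a sign $\xi_i$ and take $\mu'=\mu+\xi_is$.

With $\eta=(1+1/k)^{j-1}$, the change in $U-\eta C$ has the form

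$$\sum_i\alpha_i\xi_i+\sum_{ii'\in E(H)}\alpha_{ii'}\xi_i\xi_{i'},\qquad\text{where }\sum|\alpha_{ii'}|\le\eta C(\mu).\tag{5}$$

Apply Theorem 3.2(b) with the weights $|\alpha_{ii'}|$, and treat the colors in order. Node $i$ chooses its sign so that $\xi_i(\alpha_i+\sum\alpha_{ii'}\xi_{i'})\ge0$, where $i'$ ranges over its neighbors of earlier colors. Only the monochromatic edges are unaccounted for, so (5) is at least $-\eta C(\mu)/k$. Hence
$$U(\mu')-(1+1/k)^{j-1}C(\mu')\ge U(\mu)-(1+1/k)^jC(\mu).$$
Chain these inequalities and use $(1+1/k)^k<3$. □

Throughout the paper, $c=2^{-8}$.

**Lemma 4.2** *Given $y\ge0$, an independent set $S\subseteq\{v:y(v)>0\}$ with $y(S)\ge2c\langle p,y\rangle$ can be found in $O(\log^2\Delta)$ rounds. If the values of $y$ have $O(\log n)$ bits, so do the messages.*

*Proof.* Give each vertex the options *in* and *out*. The option *in* of $v$ has utility $y(v)$, and two adjacent options *in* cost $\min\{y(u),y(v)\}$. All other utilities and costs are zero.

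Let $\rho=p+1/(\Delta+1)$. Expanding the product and using (4),
$$\sum_{uv\in E}\rho(u)\rho(v)\min\{y(u),y(v)\}\le\tfrac12\langle p,y\rangle+\langle p,y\rangle+\frac{y(V)}{2(\Delta+1)}\le\tfrac32\langle\rho,y\rangle .$$
Let the probability of *in* at $v$ be the power of two in $(\rho(v)/32,\rho(v)/16]$. Then
$$U-3C\ge\big(\tfrac1{32}-\tfrac9{512}\big)\langle\rho,y\rangle\ge2c\langle p,y\rangle.$$
Apply Lemma 4.1 with $k=O(\log\Delta)$. From each edge with both ends chosen, discard an end with smaller $y$, breaking ties by identifiers. This loses at most the cost. Finally discard the vertices with $y=0$. □

We denote this set by *SELECT*$(y)$. It lets us round arbitrarily small probabilities as well.

**Lemma 4.3** *For every fractional choice $\mu$, an integral choice with $U-C\ge U(\mu)-6C(\mu)$ can be found in $O(\log^2h)$ LOCAL rounds on $H$.*

*Proof.* Let $F=U-3C$. Let $\gamma$ be the power of two in $(1/(2h),1/h]$, and choose $k=O(\log h)$ with $h2^{-k}\le c\gamma/(h+1)$. At each node fix a most probable option, its *anchor*. Round the other probabilities down to multiples of $2^{-k}$ and give the removed mass to the anchor. Call the result $\mu_0$, and let $\nu=\mu-\mu_0$. An anchor has probability at least $1/h$, so $|\nu|\le\mu$ and $|C(\nu)|\le C(\mu)$.

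Let $\partial_\ell$ be the derivative of $F$ at $\mu_0$ when mass moves from the anchor to the option $\ell$. Let $y(i)\ge0$ be the largest $\partial_\ell$ at node $i$, the anchor giving zero. Since $F$ is quadratic,
$$F(\mu)=F(\mu_0)+\sum_\ell\nu(\ell)\partial_\ell-3C(\nu)\le F(\mu_0)+h2^{-k}y(V(H))+3C(\mu).$$

Lemma 4.2, applied to $H$ with constant priorities, gives an independent set $S$ with $y(S)\ge c\,y(V(H))/(h+1)$. At each node of $S$, move mass $\gamma$ from the anchor to an option attaining $y(i)$. Call the result $\mu_1$. As $S$ is independent,
$$F(\mu_1)=F(\mu_0)+\gamma y(S)\ge F(\mu)-3C(\mu).$$
Now apply Lemma 4.1 to $\mu_1$. □

### 4.2 Doubling the slack

For $0\le q\le p$, the operation *STEP*$(q)$ pushes $S=$ *SELECT*$((D_q)_+)$. By (2), Lemma 4.2 and Proposition 3.4,

$$w(S)+\langle q,w'\rangle\ge\langle q,w\rangle+\tfrac c2\langle p-q,w\rangle.\tag{6}$$

For $q=p$ we have instead

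$$w(S)+\langle p,w'\rangle\ge\langle p,w\rangle+c\,\sigma(w).\tag{7}$$

```
Algorithm DOUBLE(λ, m)
  INPUT  : Current weights w, a function λ : V → [0,1], an integer m
  OUTPUT : A sequence of reductions.

    begin
        repeat m times
            q := (1 − λ)p;
            Perform STEP(q) 2/c times;
            λ := min{1, 2λ};
        od
    end.
```

**Lemma 4.4** *If DOUBLE$(\lambda,m)$ has total value $A$ and residual weights $w'$, then*
$$A+\langle(1-2^m\lambda)_+\,p,\,w'\rangle\ge\langle(1-\lambda)p,\,w\rangle .$$

*Proof.* It suffices to treat $m=1$. Weights never increase, so the $2/c$ instances of (6) add up to $A+\langle q,w'\rangle\ge\langle q,w\rangle+\langle\lambda p,w'\rangle$. Also $q-\lambda p\le(1-2\lambda)_+p$. □

*Word size.* In our CONGEST and PRAM algorithms, $\lambda$ is a constant power of two that is at least $n^{-O(1)}$, and all residual weights are multiples of $2^{-12}$. There *STEP* uses a nonnegative fixed-point approximation of $(D_q)_+$ from below. Each of $\langle p-q,w\rangle$ and $\sigma(w)$ is either zero or at least $n^{-O(1)}$, the latter by (3). So $O(\log n)$ bits of precision lose at most half of it. The spare factor 2 in Lemma 4.2 absorbs this, and (6) and (7) remain valid.

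Taking $m=\lceil\log_2(1/\epsilon)\rceil$ and $\lambda=2^{-m}$ gives the next theorem. For the bound $W(V)/(\Delta+1)$, the same running time was obtained in [6].

**Theorem 4.5** *For every priority function $x$ and $1/n\le\epsilon\le1/2$, an independent set of weight at least $(1-\epsilon)B_x(G)$ can be found in $O(\log^2\Delta\log(1/\epsilon)+\log^*n)$ CONGEST rounds.* □

The same steps apply to sparse graphs. Theorem 1.3 of [7] obtains the following weight in $O(\epsilon^{-2}\log(1/\epsilon)\log^3\beta\log n)$ rounds.

**Corollary 4.6** *Let $G$ have arboricity at most $\beta$, where $2\le\beta\le n$, and let $1/n\le\epsilon\le1/2$. An independent set of weight at least $(1-\epsilon)W(V)/(2\beta+1)$ can be found in $O(\log(1/\epsilon)(\log^2\beta+\log\beta\log^*n))$ CONGEST rounds.*

*Proof.* Replace $p$ by the constant $1/(2\beta+1)$. The edges can be oriented with outdegrees at most $\beta$, so $\sum_{uv\in E}\min\{w(u),w(v)\}\le\beta w(V)$. For constant $\lambda$ and $q=(1-\lambda)p$, this gives $\langle p,D_q\rangle\ge\langle p-q,w\rangle$.

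Theorem 1.2 of [7] finds an independent set with $y(S)\ge y(V)/(8\beta)$ in $O(\log^2\beta+\log\beta\log^*n)$ CONGEST rounds, for polynomially bounded integer weights $y$. Use it in place of *SELECT*, after scaling $(D_q)_+$ to integers. Then (6) and Lemma 4.4 still hold. □

## 5 An exact algorithm in the LOCAL model

Let $\delta(u,v)=x\big(N^+(u)\,\triangle\,N^+(v)\big)$, which satisfies the triangle inequality. Define

$$\zeta(v)=\sum_{u\in N^+(v)}\frac{x(u)}{X(v)}\min\Big\{1,\frac{\delta(u,v)}{X(v)}\Big\}\in[0,1].$$

This number is zero exactly when the component of $v$ is complete. We first create a slack proportional to $\zeta$. We then show that a large enough multiple of $\zeta$ suffices to finish in one step.

### 5.1 Creating slack

**Lemma 5.1** *There is an absolute constant $\kappa\in(0,1]$ with the following property. In $O(\log^2\Delta+\log^*n)$ LOCAL rounds one can find two reductions, with total value $A$ and residual weights $w''$, such that*
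$$A+\langle(1-\kappa\zeta)p,w''\rangle\ge\langle p,w\rangle .$$

*Proof.* The first reduction pushes a set $S$ and leaves weights $w'$. The second is *STEP*$(p)$. Below, $D=D_p$, $e$ and $\sigma_{uv}$ refer to the weights $w$. By (2) and (7),

$$A+\langle p,w''\rangle\ge\langle p,w\rangle+D(S)+c\,\sigma(w').\tag{8}$$

As $w''\le w$, it suffices to make $D(S)+c\sigma(w')$ at least a constant times $\langle\zeta p,w\rangle$.

*The effect of a push.* Call an edge *smooth* if the weights of its ends are within a factor $5/4$ and their values of $X$ are within a factor 2. Otherwise call it *rough*. An ordered pair $(u,z)$ is *useful* if $uz$ is a smooth edge and $D(z)\ge-w(z)$. For such a pair, let $T(u,z)$ be the set of $v\in N(u)\setminus N^+(z)$ for which $uv$ is smooth. For distinct $v,v'$ define

$$g(v)=\frac{3c}8\sum p(u)p(z)w(z),$$
$$f(v,v')=\frac c2\sum p(u)p(z)\Big([v'\in T(u,z)]\,w(z)+[v'\in N^+(z)]\min\{w(z),w(v')\}\Big).$$

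Both sums range over the useful pairs with $v\in T(u,z)$, and brackets denote indicators.

If $S$ meets $T(u,z)$, then $w'(u)\le w(u)/5\le w(z)/4$. Hence
$$(w'(z)-w'(u))_+\ge\sum_{v\in S\cap T(u,z)}\Big(\tfrac34w(z)-\sum_{v'\in S\cap T(u,z)\setminus\{v\}}w(z)-\sum_{v'\in S\cap N^+(z)}\min\{w(z),w(v')\}\Big).$$
Indeed, this follows from the bound on $w'(u)$ when $|S\cap T(u,z)|=1$, and otherwise the right side is at most zero. By (3), $\sigma(w')\ge\frac12\sum p(u)p(z)(w'(z)-w'(u))_+$, summed over the useful pairs. Therefore

$$c\,\sigma(w')\ge g(S)-\sum_{v\in S}\ \sum_{v'\in S\setminus\{v\}}f(v,v').\tag{9}$$

For a useful pair we have $p(T(u,z))\le2$ and $\sum_{v'\in N^+(z)}p(v')\min\{w(z),w(v')\}\le2w(z)$. So

$$\sum_{v'\neq v}p(v')f(v,v')\le\tfrac{16}3g(v).\tag{10}$$

*The choice of $S$.* Let $V_0=\{v:D(v)+g(v)/2>0\}$ and $a=D+g$. Then $a>g/2$ on $V_0$. Put $P=\sum_{v\in V_0}p(v)a(v)$.

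Give each $v\in V_0$ an option *in* of utility $a(v)$, and an option *out* with no utility or cost. Two options *in* cost $f(v,v')+f(v',v)$, plus $\min\{a(v),a(v')\}$ if $vv'\in E$. Costs vanish beyond distance three. So this is a choice problem with $h=\Delta^3$, and each of its rounds can be simulated in three rounds on $G$.

Let the probability of *in* be $p(v)/144$. Then $U=P/144$. By (4) and (10), $C\le(\frac12+\frac{32}3)P/144^2\le12P/144^2$. Lemma 4.3 gives a choice with $U-C\ge P/288$. From each edge of $G$ with both ends chosen, discard an end with smaller $a$. By (9), the remaining set $S$ satisfies
$$D(S)+c\,\sigma(w')\ge P/288 .$$

*Comparing $P$ with $\zeta$.* We have $P\ge\langle p,(D+g/2)_+\rangle$ and $\langle p,D\rangle=\sigma(w)\ge0$. Consequently

$$\sigma(w)\le P,\qquad\langle p,g\rangle\le2P,\qquad\langle p,(-D)_+\rangle\le\langle p,D_+\rangle\le P.\tag{11}$$

Every rough edge satisfies $2p(u)p(v)\min\{w(u),w(v)\}\le0.9\,(e(u,v)+e(v,u))$. If the weights differ by more than a factor $5/4$, this holds because $\sqrt{4/5}<0.9$. Otherwise $e(u,v)$ and $e(v,u)$ both vanish or differ by a factor at least $16/5$, and their geometric mean is at most $0.9$ times their arithmetic mean. Thus, by (3),

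$$e(u,v)+e(v,u)\le10\sigma_{uv}\quad\text{for rough }uv.\tag{12}$$

Summing over ordered adjacent pairs,
$$\langle\zeta p,w\rangle=\sum_{(u,z)}e(u,z)\min\{1,\delta(u,z)/X(z)\}.$$
The rough pairs contribute at most $10\sigma(w)$. Let $r(u,z)=x(N^+(u)\setminus N^+(z))/X(u)\le1$. On a smooth edge we have $e(u,z)\le5e(z,u)$ and $\delta(u,z)/X(z)\le2r(u,z)+r(z,u)$. So the smooth pairs contribute at most seven times
$$\sum_{(u,z)\text{ smooth}}e(u,z)r(u,z)=\sum_{(u,z)\text{ smooth}}\ \sum_{v\in N(u)\setminus N^+(z)}e(u,z)\frac{x(v)}{X(u)} .$$
We divide these terms into three groups.

1. The terms with $D(z)<-w(z)$. For each such $z$ they sum to at most $p(z)w(z)$, so their total is at most $\langle p,(-D)_+\rangle$.
2. The other terms with $uv$ rough. For fixed $u$, the sum of $e(u,z)$ over smooth edges $uz$ is at most $5p(u)w(u)$. Also $p(u)w(u)x(v)/X(u)=e(v,u)$. By (12), the total is at most $50\sigma(w)$.
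3. The terms with $(u,z)$ useful and $v\in T(u,z)$. Each is at most $4p(v)p(u)p(z)w(z)$, so the total is at most $\frac{32}{3c}\langle p,g\rangle$.

By (11), $\langle\zeta p,w\rangle=O(P)$, as required. □

### 5.2 Near-cliques

The partition in the next proof is a version, with priorities, of the decomposition into almost-cliques [17, 12].

**Lemma 5.2** *An independent set $S$ with $w(S)\ge\langle(1-100\zeta)_+p,w\rangle$ can be found in $O(\log^2\Delta+\log^*n)$ LOCAL rounds.*

*Proof.* Call $v$ *dense* if $\zeta(v)\le1/100$. Let $u,v$ be dense and put $M=\max\{X(u),X(v)\}$. We claim that

$$\delta(u,v)\le0.16M\quad\text{or}\quad\delta(u,v)\ge0.75M.\tag{13}$$

By Markov's inequality, the vertices $z\in N^+(v)$ with $\delta(z,v)>0.08X(v)$ have total priority at most $X(v)/8$. The same holds for $u$. If $x(N^+(u)\cap N^+(v))>M/4$, some $z$ in the intersection avoids both exceptional sets, and the triangle inequality gives the first alternative. Otherwise the second holds.

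Call $u,v$ *close* in the first case. Then $x(N^+(u)\cap N^+(v))\ge0.84M$, so both $X(u)$ and $X(v)$ are at least $0.84M$. If $u$ and $z$ are both close to $v$, then
$$\delta(u,z)\le\tfrac{0.16}{0.84}\big(X(u)+X(z)\big)<0.75\max\{X(u),X(z)\}.$$
By (13), closeness is an equivalence relation on the dense vertices. Two vertices of a class are at distance at most two.

Let $v$ lie in the class $K$, and put $s=x(K\setminus N^+(v))$. Counting the edges between $K\setminus N^+(v)$ and $N^+(v)$, each weighted by the product of the priorities of its ends, gives
$$0.84X(v)\,s\le\sum_{u\in N^+(v)}x(u)\min\{s,\delta(u,v)\}\le\zeta(v)X(v)\max\{s,X(v)\}.$$
This forces $s\le X(v)$, and then $s\le2\zeta(v)X(v)$. Hence $\mu(v)=x(v)/\max\{x(K),X(v)\}$ satisfies
$$(1-2\zeta(v))p(v)\le\mu(v)\le p(v),\qquad\mu(K)\le1 .$$

Form a choice problem whose nodes are the classes. The options of $K$ are its vertices $v$, with utility $w(v)$ and probability $\mu(v)$, and an empty option with the remaining probability. Adjacent vertices $u,v$ of different classes cost $\min\{w(u),w(v)\}$. Here $h=O(\Delta^3)$, and each round can be simulated in $O(1)$ rounds on $G$.

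An edge $uv$ between classes contributes at most $\frac12(e(u,v)+e(v,u))$ to $C(\mu)$. By (13), the dense neighbors of $v$ in other classes have total priority at most $\frac43\zeta(v)X(v)$. Therefore $C(\mu)\le\frac23\sum_{v\text{ dense}}\zeta(v)p(v)w(v)$.

Apply Lemma 4.3, and discard a lighter end of each edge with both ends chosen. The remaining set has weight at least
$$\sum_{v\text{ dense}}(1-6\zeta(v))p(v)w(v)\ge\langle(1-100\zeta)_+p,w\rangle.\qquad\square$$

### 5.3 The algorithm

```
Algorithm PWRED
  INPUT  : A weighted graph G and a priority function x
  OUTPUT : An independent set in G.

    begin
        w := W;
        Apply the two reductions of Lemma 5.1;
        DOUBLE(κζ, ⌈log₂(100/κ)⌉);
        Push the set of Lemma 5.2;
        Construct I by the second loop of WRED;
        Output I;
    end.
```

**Theorem 5.3** *For all nonnegative weights $W$ and every priority function $x$, PWRED outputs an independent set of weight at least*
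$$\sum_{v\in V}\frac{W(v)\,x(v)}{x(N^+(v))}$$
*in $O(\log^2\Delta+\log^*n)$ rounds of the deterministic LOCAL model.*

*Proof.* Let $A_1,A_2,A_3$ be the values of the three stages, and let $w_1,w_2$ be the weights after the first two. Lemmas 5.1, 4.4 and 5.2 give, in turn,
$$\langle p,W\rangle\le A_1+\langle(1-\kappa\zeta)p,w_1\rangle\le A_1+A_2+\langle(1-100\zeta)_+p,w_2\rangle\le A_1+A_2+A_3 .$$
Lemma 3.3 gives the weight bound. The functions $p$ and $\zeta$ are computed once, in $O(1)$ rounds, and *DOUBLE* makes $O(1)$ calls to *SELECT*. □

## 6 Exact algorithms with short messages or linearly many processors

Computing $\zeta$ requires comparing neighborhoods. We now create a much smaller slack by a cheaper method, and double it more often.

**Lemma 6.1** *Suppose that no component of $G$ is complete, that $w$ is integral, and that $x$ has ratio at most the integer $R$. Put $Q=(\Delta+1)R$. In $O(\log^2\Delta+\log^*n)$ CONGEST rounds one can find two reductions, with total value $A$ and residual weights $w''$, such that*
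$$A+(1-\epsilon)\langle p,w''\rangle\ge\langle p,w\rangle,$$
*where $\epsilon=\Omega(Q^{-13})$ depends only on $Q$.*

*Proof.* We have $p(v)\ge Q^{-1}$, and $x(u)/X(v)\ge Q^{-2}$ for $u\in N(v)$. Let $\eta=c\,2^{-10}Q^{-5}$. Let $V_1$ be the set of $v$ such that $X(v)\le(1+\eta)X(u)$ for all $u\in N(v)$.

By (3), for any weights $y\ge0$, an edge $uv$ contributes at least $Q^{-3}|y(u)-y(v)|$ to $\sigma(y)$. If $X(v)>(1+\eta)X(u)$, it contributes at least a further $Q^{-3}\eta^2\min\{y(u),y(v)\}$, and hence at least $Q^{-3}\eta^2y(v)$ in all. Thus

$$\sum_{uv\in E}|y(u)-y(v)|\le Q^3\sigma(y),\qquad y(V\setminus V_1)\le Q^3\eta^{-2}\sigma(y).\tag{14}$$

Every $v\in V_1$ has a vertex at distance exactly two. Otherwise $N^+(v)$ is a component and contains nonadjacent vertices $u,z$. Then $X(v)-X(u)\ge x(z)\ge Q^{-2}X(v)>\eta X(u)$, a contradiction.

Apply *SELECT* to the restriction of $w$ to $V_1$. It returns $S\subseteq V_1$ with $w(S)\ge c\,w(V_1)/Q$.

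*Targets.* Let the *leader* of a vertex $z$ be the vertex of smallest identifier in $S\cap N^+(z)$, or $z$ itself if this set is empty. For $v\in S$, consider the leaders of the vertices within distance two of $v$, and let $\tau(v)$ be the smallest one other than $v$. It exists because a vertex at distance two cannot have leader $v$. The vertex $\tau(v)$ is within distance three of $v$. Either it belongs to $S$, or its closed neighborhood misses $S$.

To compute $\tau$, each vertex announces its leader and then forwards the two smallest distinct leaders in its closed neighborhood. The same relay carries a word from $\tau(v)$ to $v$, for all $v$ at once, in $O(1)$ rounds. By Theorem 3.2(c), color $S$ with $0,\dots,5$ so that $v$ and $\tau(v)$ differ whenever $\tau(v)\in S$.

*The first reduction.* For $v\in S$, let $a(v)$ be the largest power of two not exceeding $w(v)$ whose exponent is congruent to the color of $v$ modulo 6. Then $a(v)>w(v)/64$. Set $w'(v)=a(v)/64$ if $\tau(v)\notin S$ and $|w(\tau(v))-a(v)|<a(v)/2$. Set $w'(v)=a(v)$ otherwise. Apply the reduction $t=w-w'$ on $S$. Since $S$ is independent, the residual weights $w'$ take the prescribed values on $S$.

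If $\tau(v)\in S$, then $w'(v)$ and $w'(\tau(v))$ are distinct powers of two. Otherwise $w'(\tau(v))=w(\tau(v))$. In either case
$$|w'(v)-w'(\tau(v))|\ge a(v)/4\ge2^{-8}w(v).$$
Join each $v$ to $\tau(v)$ by a path of length at most three. An edge lies on at most $2Q^2$ of these paths. So (14) gives

$$w(S)\le2^9Q^5\sigma(w').\tag{15}$$

For $v\in V_1$ we have $p(N^+(v))\le1+\eta$. By (1) and (15),
$$t(V)+\langle p,w'\rangle\ge\langle p,w\rangle-\eta\,w(S)\ge\langle p,w\rangle-\tfrac c2\sigma(w').$$
By (14) and (15) we also have
$$w'(V)\le\frac Qc\,w(S)+w'(V\setminus V_1)\le2Q^3\eta^{-2}\sigma(w').$$

*The second reduction* is *STEP*$(p)$. By (7), $A+\langle p,w''\rangle\ge\langle p,w\rangle+\frac c2\sigma(w')$. Since $\langle p,w''\rangle\le w'(V)$, the lemma holds with $\epsilon=c\eta^2/(4Q^3)$. □

**Theorem 6.2** *If $x$ has ratio at most the integer $R\le n^{O(1)}$, then an independent set of weight at least $B_x(G)$ can be found in $O(\log^2\Delta\log(\Delta R)+\log^*n)$ CONGEST rounds.*

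*Proof.* The component of $v$ is complete if and only if all vertices within distance two of $v$ have the same degree and the same smallest identifier in their closed neighborhoods. Indeed, they then all lie in one closed neighborhood of size $d(v)+1$, so the component is $N^+(v)$ and is regular of degree $d(v)$. This can be tested in $O(1)$ rounds.

The values of $p$ on a complete component sum to one, so there it suffices to push a heaviest vertex. On the rest of the graph, apply Lemma 6.1 and then *DOUBLE*$(2^{-m},m)$ with $m=\lceil\log_2(1/\epsilon)\rceil=O(\log(\Delta R))$. Lemmas 4.4 and 3.3 give the bound. □

For $x=W$ the ratio may be large, but the next lemma lets us discard the vertices responsible. Call $u$ *light* if it has a neighbor of weight at least $2\Delta W(u)$.

**Lemma 6.3** *For $x=W$, the light vertices have total weight at most $36\Delta^4\sigma(W)$.*

*Proof.* Give each light vertex such a neighbor as its parent. The children of a vertex have at most half its weight in total. So a light vertex $u$ and its descendants weigh at most $2W(u)$.

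Every light vertex is, or descends from, a light vertex $u$ whose parent $v$ is not light. For such a pair $X(v)\le3\Delta^2W(v)$, and (3) gives
$$\sigma_{uv}\ge\frac{W(u)W(v)^2}{2X(v)^2}\ge\frac{W(u)}{18\Delta^4}.$$
Sum over these edges. □

**Theorem 6.4** *Let the weights be positive integers bounded by $n^{O(1)}$. An independent set of weight at least $B_1(G)$, and one of weight at least $B_W(G)$, can be found deterministically*

*(a) in $O(\log^3\Delta+\log^*n)$ CONGEST rounds;*

*(b) in $O(\log^2\Delta\log^2n)$ time on an EREW PRAM with $O(n+|E|)$ processors.*

*Proof.* (a) For $B_1$, use Theorem 6.2 with $R=1$.

For $B_W$, let $x=W$ and first perform *STEP*$(p)$, with value $A$ and residual weights $w$. Put $R=36\Delta^4/c$. Let $L$ be the set of vertices that have a neighbor more than $R$ times as heavy with respect to $W$. These vertices are light and have $p\le1/R$. By Lemma 6.3,
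$$\sum_{u\in L}p(u)w(u)\le W(L)/R\le c\,\sigma(W).$$
So (7) gives $A+\sum_{v\notin L}p(v)w(v)\ge B_W(G)$.

On $G-L$ the priorities $W$ have ratio at most $R$, and deleting $L$ can only increase the values $p(v)$. Apply Theorem 6.2 to $G-L$ with weights $w$ and priorities $W$. Its reductions are also reductions in $G$, and their total value is at least $\sum_{v\notin L}p(v)w(v)$. Lemma 3.3 completes the proof.

(b) Apart from the choice of signs in Lemma 4.1 and the colorings used only for that choice, each round broadcasts words and computes sums, extrema or two smallest values over adjacency lists. Such a round takes $O(\log n)$ time with $O(n+|E|)$ processors.

We choose the signs by Luby's method [16] instead. Number the nodes $1,\dots,n$ and let $\xi_i=\prod s_j$, where $j$ ranges over the positions of the ones in the binary expansion of $i$ and each $s_j=\pm1$. Every term of (5) becomes a nonconstant multilinear monomial in the $s_j$. Fix $s_1,s_2,\dots$ in order, so that the terms whose last variable is $s_j$ have a nonnegative sum. Then (5) is nonnegative, so we may use $\eta=1$ throughout Lemma 4.1.

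This takes $O(\log n)$ global sums, and hence $O(\log^2n)$ time. So *SELECT* takes $O(\log\Delta\log^2n)$ time, and it is called $O(\log\Delta)$ times. □
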